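# Simultaneous approximation of decomposable costs in metric multi-index transportation problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the axial $k$-index transportation problem, demands on the elements of $k$ sets are to be met by weighted clusters, each containing one element of every set. We assume that the cost of a cluster is a function of the distances between its elements, and that these distances satisfy the triangle inequality. We ask how good a solution can be if it must be chosen before this function is known.

Suppose that one solution is to be within factors $\rho_1,\rho_2,\rho_3\in[1,k-1]$ of the optima for diameter, spanning tree and sum costs. Up to a constant, only the product of these factors matters. Such a solution always exists if $\rho_1\rho_2\rho_3\ge (k-1)^2$, and need not exist if $\rho_1\rho_2\rho_3<(k-1)^2/216$. This holds for real and for integer variables. For real variables and factors of order $o(k)$, the threshold is $(1+o(1))k^2/108$. Again for real variables, we give a polynomial-time heuristic whose output is within $O(k^{2/3})$ of the optimum for diameter, tree, path, tour, sum and star costs at once. The order $k^{2/3}$ is best possible, regardless of running time.

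## 1. Introduction

Let $A_1,\dots,A_k$ be disjoint finite sets with $N$ elements in total, where $k\ge3$, and let $K=\{1,\dots,k\}$. A *cluster* is an element $a=(a(1),\dots,a(k))$ of $A=A_1\times\dots\times A_k$, and it has a cost $c_a$. Each element $v$ has a demand $e_v\ge0$, and all sets have the same total demand. The *axial multi-index transportation problem* is

$$
(kTP)\qquad \text{minimize } c(x)=\sum_{a\in A}c_ax_a\quad\text{such that}\quad \sum_{a:\,a(r)=v}x_a=e_v\ \ (r\in K,\ v\in A_r),\quad x\ge0 .
$$

We write $c^*$ for its optimal value. In the *integer version*, demands and variables are integers and $c^*$ is the integer optimum. Unit demands then give the multi-index assignment problem. Variables are real unless stated otherwise.

Suppose that a symmetric distance $d(v,w)\ge0$ is given for elements of different sets, and put $d(v,v)=0$. Costs are *decomposable* if $c_a$ is a function $f$ of the $\binom k2$ distances within $a$. We assume throughout that

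$$
d(u,w)\le d(u,v)+d(v,w)\quad\text{whenever $u,v,w$ lie in three different sets.}\tag{1}
$$

Let $H^h_a=\sum_{r}d(a(h),a(r))$. Six cost functions are customary:

- the *diameter* $D_a$, the largest distance in $a$;
- the *tree* cost $T_a$, the *path* cost $P_a$ and the *tour* cost, which are the lengths of a shortest spanning tree, Hamiltonian path and Hamiltonian cycle on $a$;
- the *sum* cost, which we scale as $S_a=\frac2k\sum_{r<s}d(a(r),a(s))=\frac1k\sum_hH_a^h$, and the *star* cost $\min_hH^h_a$.

Crama and Spieksma [5] and Bandelt et al. [4] analyzed heuristics for assignment problems with decomposable costs. Queyranne and Spieksma [13] extended the analysis to $(kTP)$ and added the diameter and path costs. Their Single-Hub heuristic joins optimal solutions of the 2-index problems between one set $A_h$ and the others. Trying every hub $h$ gives the ratios

$$
k-1\ \text{ (diameter)},\qquad k/2\ \text{ (tree)},\qquad 2(k-1)/k\ \text{ (sum)},\tag{2}
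$$

with a slightly smaller tree ratio for odd $k$. Problem $(kTP)$ is now also studied as multimarginal optimal transport. Since it has exponentially many variables, running time polynomial in $k$ and $N$ requires structure in the costs [2].

It is observed in [13] that the Single-Hub heuristic uses $d$ but never $f$. If the hub is chosen to minimize the total value of its 2-index problems, the proofs in [13] show that one solution has all three ratios in (2). This is useful when distances can be measured but the right cost function is in doubt. It raises the question whether a solution chosen without knowledge of $f$ can do better.

Such questions have been answered for other problems. One tree can be nearly optimal both as a spanning tree and as a shortest path tree [9], and even for all concave single-sink flow costs [7]. Constant ratios are possible for pairs of objectives when a single facility is located [8], but not for the center and median objectives in clustering [1]. In multimarginal transport, Angel and Spinka [3] and Li and Anantharam [12] seek one solution that is good for every pair of indices under a fixed cost. We know of no earlier study of the trade-off between cost functions for $(kTP)$, and of no earlier bound sublinear in $k$ for the six costs together.

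Call a triple $(\rho_1,\rho_2,\rho_3)$ of numbers at least 1 *attainable* if every $k$-index instance satisfying (1) has a feasible $x$ with

$$
D(x)\le\rho_1D^*,\qquad T(x)\le\rho_2T^*,\qquad S(x)\le\rho_3S^* .
$$

We prove the following.

(i) Every triple in $[1,k-1]^3$ with product at least $(k-1)^2$ is attainable, and every attainable triple has product at least $(k-1)^2/216$. Both statements also hold in the integer version. The ratios in (2) have product exactly $(k-1)^2$. Thus their product can be improved only by a constant factor, but it can be redistributed freely within $[1,k-1]^3$.

(ii) For real variables and ratios of order $o(k)$, the threshold for the product is $(1+o(1))k^2/108$. In particular, the best common ratio for the three costs is $(\frac13+o(1))(k/2)^{2/3}$.

(iii) For real variables and fixed $\varepsilon>0$, a deterministic polynomial-time heuristic attains, up to a constant factor, every triple from the first statement of (i) with $\rho_2\ge k^\varepsilon$. It can deliver the ratio $O(k^{2/3})$ simultaneously for the six costs and for every monotone norm $f$ that is invariant under permutations of $K$.

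For the integer version we claim neither the sharp constant nor polynomial running time. The instances behind the lower bounds have size at least exponential in $k$.

Section 2 describes the heuristic, and Section 3 analyzes it and proves the first half of (i). Section 4 contains the lower bounds and the sharp constant.

## 2. Layered-Hub and Three-Candidate heuristics

In this section the data are rational. Fix an integer $p\ge1$, and put $q=\lceil k^{1/p}\rceil$ and $Q=\lceil(p+1)\ln k\rceil$. The *Layered-Hub heuristic* lets an element of $A_1$ reach the other members of its cluster in $p$ steps, which different indices may share.

A *route* is a sequence $u=(R;v_0,\dots,v_t)$ with $0\le t\le p$. Here $v_0\in A_1$, the *radius* $R$ is the distance from $v_0$ to some element outside $A_1$, and consecutive elements are equal or lie in different sets. Ordered by prefixes, the routes form a forest whose roots have $t=0$ and whose leaves have $t=p$. Put $\ell(u)=d(v_{t-1},v_t)$, with $\ell(u)=0$ for a root. A leaf *serves* an index $r\ne1$ if $v_p\in A_r$ and $d(v_0,v_p)\le R$.

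Consider nonnegative variables $z(u)$ and $y_r(u)$, $r\ne1$, subject to the following constraints.

(a) $y_r(u)\le z(u)$, with equality if $u$ is a root.

(b) If $u$ is not a leaf, then $y_r(u)$ is the sum of $y_r$ over its children. If $u$ is a leaf that does not serve $r$, then $y_r(u)=0$.

(c) For $v\in A_1$, the sum of $z$ over the roots with $v_0=v$ is $e_v$. For $v\in A_r$, $r\neq1$, the sum of $y_r$ over the leaves with $v_p=v$ is $e_v$.

There are $O(kN^{p+2})$ variables. Define

$$
\operatorname{rad}(z)=\sum_{u=(R;v_0)}R\,z(u),\qquad \operatorname{len}(z)=\sum_u\ell(u)z(u).
$$

The first lemma is a simple case of height reduction for Steiner trees (cf. Zelikovsky [15]).

**Lemma 2.1.** *For every feasible solution $x$ to $(kTP)$ there is a solution to* (a)–(c) *with $\operatorname{rad}(z)\le D(x)$ and $\operatorname{len}(z)\le 2pq\,T(x)$.*

**Proof.** Order the elements of a cluster $a$ as $w_0=a(1),w_1,\dots,w_{k-1}$ along a path of length at most $2T_a$. Let $R=\max_jd(w_0,w_j)\le D_a$. For $j\ge1$, assign to the index of $w_j$ the leaf $(R;w_{j_0},\dots,w_{j_p})$, where $j_t=q^{p-t}\lfloor j/q^{p-t}\rfloor$. Note that $j_0=0$ and $j_p=j$.

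For $t\ge1$, a prefix with $t$ steps is determined by $j_t$. Cut the path into blocks of $q^{p-t+1}$ consecutive positions. The last step of such a prefix stays within one block, and each block contains at most $q$ possible positions $j_t$. By (1), the sum of $\ell$ over the distinct prefixes with $t$ steps is therefore at most $2qT_a$.

Let $y_r$ be the indicator of the prefixes of the leaf assigned to $r$, and let $z=\max_ry_r$. Adding these vectors with weights $x_a$ gives the required solution. □

Routes may leave the cluster, and (1) says nothing about walks that alternate between two sets. The next lemma deals with this.

**Lemma 2.2.** *Consider a connected multigraph of total length $\Lambda$ in which every edge joins elements of different sets. If it contains all elements of a cluster $a$, then $T_a\le6\Lambda$.*

**Proof.** We claim that a walk which meets at least three sets, and whose ends lie in different sets, is at least as long as the distance between its ends.

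Call an interior position *removable* if its element and the two neighboring elements lie in three different sets. Such a position exists, since otherwise the walk alternates between two sets. By (1), deleting it does not increase the length. This proves the claim for walks with three positions.

In a longer walk, fix a position whose set $A_r$ contains neither end. If another position is removable, delete that one. Otherwise the fixed position is removable, and it has an interior neighbor which is not. So $A_r$ occurs again two positions away, and we delete the fixed position. In both cases three sets remain, and the claim follows by induction.

Now double all edges and take an Euler tour. Let $w_1,\dots,w_k$ be the elements of $a$ in order of first appearance. The claim bounds $d(w_j,w_{j+2})$ by the length of the part of the tour between these two appearances. Hence $\sum_{j\le k-2}d(w_j,w_{j+2})\le4\Lambda$. Following the tour from $w_2$ around to $w_1$ gives $d(w_1,w_2)\le2\Lambda$. These $k-1$ pairs form a spanning tree of $a$. □

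The Layered-Hub heuristic converts a solution to (a)–(c) into clusters, as described in the next proof. It combines the random subtree of Garg et al. [6], analyzed as by Rothvoß [14], with repeated rounds in the manner of Kleinberg and Tardos [10]. The selection probabilities are corrected so that all demands are met exactly.

**Theorem 2.3.** *For fixed $p$, a rational solution to* (a)–(c) *can be converted in deterministic polynomial time into a feasible solution $x$ to $(kTP)$, listed by its nonzero entries, with*

$$
D(x)\le2\operatorname{rad}(z),\qquad T(x)\le6(Q+1)\operatorname{len}(z).
$$

**Proof.** Replace $z(u)$ by $\max_ry_r(u)$ and delete the routes with $z(u)=0$. This leaves $\operatorname{rad}$ unchanged, does not increase $\operatorname{len}$, and makes $z$ nonincreasing from parent to child. We treat each root $(R;v_0)$ separately and add the results. By scaling, assume that $z=1$ at this root. Then each $y_r$ is a probability distribution on the leaves below it, and $\operatorname{len}(z)$ will refer to this tree only.

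*One round.* Keep each non-root route $u$ independently with probability $z(u)/z(\text{parent of }u)$. Let $F$ be the component of the root. If $u\wedge w$ denotes the longest common prefix, then

$$
\Pr(u\in F)=z(u),\qquad \Pr(u,w\in F)=\frac{z(u)z(w)}{z(u\wedge w)}.\tag{3}
$$

Let $W_r=\sum y_r(w)/z(w)$, summed over the leaves $w\in F$. For a leaf $u$ with $y_r(u)>0$, (3), (b) and (a) give

$$
\mathbb E[W_r\mid u\in F]=\sum_{\text{leaves }w}\frac{y_r(w)}{z(u\wedge w)}\le\sum_{\text{prefixes $u'$ of $u$}}\frac{y_r(u')}{z(u')}\le p+1 .
$$

By Jensen's inequality, $\beta_{ru}=\mathbb E[1/W_r\mid u\in F]\ge1/(p+1)$. Given $F$, let index $r$ select at most one leaf, taking a leaf $u\in F$ with $y_r(u)>0$ with probability

$$
\frac{y_r(u)}{(p+1)\,\beta_{ru}\,z(u)\,W_r}.
$$

These numbers sum to at most 1. The unconditional probability that $r$ selects $u$ is exactly $y_r(u)/(p+1)$.

*The cluster.* Perform $Q$ independent rounds, and let each index retain its first selection. An index remains without a selection with probability $(1-\frac1{p+1})^Q\le1/k$. In that case it draws a leaf directly from $y_r$. Let $a(1)=v_0$, and let $a(r)$ be the last element of the leaf of $r$.

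The leaf of $r$ has distribution $y_r$. Hence, by (c), the distributions of $a$, weighted by the original values of $z$ at the roots, add up to a feasible solution. Each leaf serves its index, so $D_a\le2R$.

Let $\Lambda$ be the total length of the $Q$ subtrees and of the directly drawn routes. Then

$$
\mathbb E\Lambda\le Q\operatorname{len}(z)+\frac1k\sum_{r\ne1}\sum_u\ell(u)y_r(u)\le(Q+1)\operatorname{len}(z).
$$

After loops are discarded, Lemma 2.2 gives $T_a\le6\Lambda$.

*An explicit solution.* We use the method of Koller and Megiddo [11]. Consider an experiment consisting of polynomially many successive choices, each with polynomially many outcomes. Suppose that, for polynomially many statistics, the conditional expectations given any initial sequence of choices are computable in polynomial time. Then a distribution with the same expectations, supported on polynomially many of the original outcomes, can be found in polynomial time.

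Indeed, maintain a distribution on initial sequences under which the conditional expectations average to the unconditional ones. Extend the sequences by one choice, pass to a basic feasible solution of these linear equations, and repeat. The right-hand sides never change, so both the support and the encoding length stay polynomial.

Apply this first to $F$, with the indicators of the events in (3) as statistics. The analysis above used only (3), so it remains valid with $\beta_{ru}$ defined by the new distribution. The numbers $\beta_{ru}$ can now be computed exactly. Apply the method again to the whole procedure, with $\Lambda$ and the indicators of the events $a(r)=v$ as statistics. Their conditional expectations follow directly from the selection probabilities above and the independence of the rounds. □

The *Three-Candidate heuristic* takes target ratios $\rho_1,\rho_2,\rho_3$ as parameters.

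**Step 1.** Minimize $\operatorname{rad}(z)$ subject to (a)–(c). Let $B_1$ be the optimal value, and obtain $x^1$ by Theorem 2.3.

**Step 2.** Minimize $\max\{\operatorname{rad}(z),\operatorname{len}(z)/(2pq)\}$ subject to (a)–(c). Let $B_2$ be the optimal value, and obtain $x^2$ by Theorem 2.3.

**Step 3.** For each $h$, add the optimal values of the 2-index problems between $A_h$ and $A_r$, $r\ne h$. Let $B_3$ be the smallest total, and let $x^3$ be the Single-Hub solution for a hub attaining it.

**Step 4.** Output $x^i$, where $i$ minimizes $B_i\,\rho_1\cdots\rho_i/(k-1)^i$.

By [13, Theorem 2.1 and its proof], $x^3$ is feasible, is found in polynomial time, and projects onto each $A_h\times A_r$ as the optimal 2-index solution. Hence $H^h(x^3)=B_3$ for the chosen hub. Steps 1 and 2 solve linear programs of polynomial size. For fixed $p$, the heuristic therefore runs in polynomial time, with $k$ part of the input.

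## 3. A simultaneous worst-case analysis

We shall use the following consequences of (1):

$$
D_a\le T_a\le P_a\le S_a\le(k-1)D_a,\qquad T_a\le H^h_a,\qquad S_a\le2H^h_a.\tag{4}
$$

For $P_a\le S_a$, note that $S_a$ is the expected length of a uniformly random Hamiltonian path. Path and tour costs lie between $T_a$ and $2T_a$, and the star cost lies between $S_a/2$ and $S_a$. So the six costs form three *classes*,

$$
\{\text{diameter}\},\qquad\{\text{tree, path, tour}\},\qquad\{\text{sum, star}\},
$$

and the ratios of a solution for two costs of one class differ by a factor of at most 2.

The next lemma explains Step 4.

**Lemma 3.1.** *Let $\rho_1,\dots,\rho_j\in[1,\kappa]$ have product at least $\kappa^{j-1}$, and let $B_1,\dots,B_j\ge0$. If $i$ minimizes $B_i\rho_1\cdots\rho_i/\kappa^i$, then*

$$
B_i\le\rho_lB_l\quad(l\le i),\qquad \kappa B_i\le\rho_lB_l\quad(l>i).
$$

**Proof.** The numbers $\theta_l=\kappa/\rho_l$ are at least 1 and have product at most $\kappa$. The index $i$ minimizes $B_i/(\theta_1\cdots\theta_i)$. For $l\le i$ this gives $B_i\le\theta_{l+1}\cdots\theta_iB_l\le(\kappa/\theta_l)B_l$. For $l>i$ it gives $B_i\le B_l/(\theta_{i+1}\cdots\theta_l)\le B_l/\theta_l$. □

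**Theorem 3.2.** *Suppose that $j$ nonnegative costs satisfy $c^1_a\le\dots\le c^j_a\le\kappa c^1_a$ for all $a\in A$. Let $\rho_1,\dots,\rho_j\in[1,\kappa]$ have product at least $\kappa^{j-1}$. Then some feasible $x$ satisfies $c^l(x)\le\rho_l(c^l)^*$ for all $l$. The same holds in the integer version.*

**Proof.** Apply Lemma 3.1 with $B_l=(c^l)^*$, and let $x$ be optimal for $c^i$. Then $c^l(x)\le B_i$ for $l\le i$, and $c^l(x)\le\kappa B_i$ for $l>i$. □

For $j=2$ this is the familiar device of taking the better of two optima.

**Example 3.1.** By (4), the theorem applies to $D,T,S$ with $\kappa=k-1$. Thus every triple in $[1,k-1]^3$ with product at least $(k-1)^2$ is attainable. To obtain the common ratio $\kappa^{2/3}$, find the smallest of $D^*$, $T^*/\kappa^{1/3}$ and $S^*/\kappa^{2/3}$, and optimize the corresponding cost.

The heuristic imitates this rule, and it covers further costs as well. Call $c$ a *norm cost* if $f$ is a norm on $\mathbb R^{\binom k2}$ that is nondecreasing on nonnegative vectors and invariant under the permutations of $K$. Examples are $D$, $S$, the Euclidean norm, and the sum of any fixed number of largest distances.

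**Theorem 3.3.** *Let $\rho_1,\rho_2,\rho_3\in[1,k-1]$ have product at least $(k-1)^2$. Put $\gamma=12pq(Q+1)$, which is $O(k^{1/p}\log k)$ for fixed $p$. For every instance satisfying* (1)*, the output $x$ of the Three-Candidate heuristic, which may be fractional, satisfies*

$$
D(x)\le2\rho_1D^*,\qquad T(x)\le\max\{2\rho_2,\gamma\}\,T^*,\qquad S(x)\le2\rho_3S^*.
$$

*Moreover, $c(x)\le2\max\{\rho_1,\rho_3\}\,c^*$ for every norm cost $c$.*

**Proof.** Lemma 2.1 and (4) give $B_1\le D^*$ and $B_2\le T^*$. The projections of any feasible $x'$ are feasible for the 2-index problems, so $B_3\le\frac1k\sum_hH^h(x')=S(x')$. Thus $B_3\le S^*$.

With $\kappa=k-1$, Theorem 2.3 and (4) give the bounds in Table 1. The first three assertions now follow from Lemma 3.1.

**Table 1.** Upper bounds on the costs of the candidates.

| | $D$ | $T$ | $S$ |
|---|---|---|---|
| $x^1$ | $2B_1$ | $2\kappa B_1$ | $2\kappa B_1$ |
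| $x^2$ | $2B_2$ | $\gamma B_2$ | $2\kappa B_2$ |
| $x^3$ | $B_3$ | $B_3$ | $2B_3$ |

For a norm cost, scale $f$ so that $f(1,\dots,1)=1$. Monotonicity gives $c_a\le D_a$. Averaging the distance vector over all permutations of $K$ shows that $c_a$ is at least the mean distance, which is $S_a/\kappa$. If the output is $x^i$ with $i\le2$, then

$$
c(x)\le2B_i\le2\rho_3B_3/\kappa\le2\rho_3c^*.
$$

Suppose that the output is $x^3$. Let $\chi^r$ be the indicator of the pairs containing $r$, and let $\varphi=f(\chi^r)$, which does not depend on $r$. By (1), the distance vector of $a$ is at most $\sum_rd(a(h),a(r))\chi^r$. Hence $c_a\le\varphi H^h_a$.

Next, let $d(a(r),a(s))=D_a$. Adding the distance vector to its image under the transposition of $r$ and $s$ gives, by (1), a vector that is at least $D_a\chi^r$. Hence $2c_a\ge\varphi D_a$. Altogether, $c(x^3)\le\varphi B_3\le\varphi\rho_1D^*\le2\rho_1c^*$. □

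Taking $p=2$ and $\rho_1=\rho_2=\rho_3=(k-1)^{2/3}$ yields the following.

**Corollary 3.4.** *Under* (1)*, a real solution to $(kTP)$ that is within a factor $O(k^{2/3})$ of the optimum for all six costs and all norm costs can be found in polynomial time.*

## 4. Tight bounds for diameter, tree and sum costs

Real variables allow solutions to be mixed, and this improves the constant in Example 3.1.

**Theorem 4.1.** *Let $0<\varepsilon\le1$, and let $\rho_1,\rho_2,\rho_3\in[1,\varepsilon k]$ have product at least $k^2/108$. Then $(1+216\varepsilon)(\rho_1,\rho_2,\rho_3)$ is attainable with real variables.*

**Proof.** The argument applies to all positive $\rho_l\le\varepsilon k$, so we may scale the triple down until its product equals $k^2/108$. If one of the three optima is zero, then by (4) one solution has all three costs zero. Assume that they are positive.

Besides (4), we need

$$
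S_a\le\frac k2\,T_a,\qquad D_a\le\frac{k}{2(k-1)}\,S_a.\tag{5}
$$

The first holds because an edge of a spanning tree separates at most $k^2/4$ pairs. For the second, apply (1) to a diametral pair and each remaining element, which shows that the distances sum to at least $(k-1)D_a$.

Number the costs $D,T,S$ as $1,2,3$, read these numbers modulo 3, and let $x^i$ now denote an optimal solution for cost $i$. Put

$$
t_1=\frac{kS^*}{2(k-1)D^*},\qquad t_2=\frac{(k-1)D^*}{T^*},\qquad t_3=\frac{kT^*}{2S^*},\qquad w_i=\frac{\rho_{i+1}}{t_{i+1}} .
$$

Then $t_1t_2t_3=k^2/4$, so $w_1w_2w_3=1/27$. By (4) and (5), the ratio of $x^i$ is at most $t_{i+1}=\rho_{i+1}/w_i$ for cost $i+1$, and at most $k/t_i=kw_{i-1}/\rho_i$ for cost $i-1$.

We claim that some solution has, for every cost $l$, a ratio of at most

$$
\rho_l+1+k/\rho_{l+1}.\tag{6}
$$

If some $w_i$ is at least 1, choose $i$ with $w_i\ge1>w_{i-1}$. Then $x^i$ satisfies (6). Otherwise all $w_i$ are below 1, while $W=w_1+w_2+w_3\ge1$ by the inequality of arithmetic and geometric means. The solution $\sum_iw_ix^i/W$ has ratio at most

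$$
\frac1W\Big(\rho_l+w_l+\frac{k\,w_lw_{l+1}}{\rho_{l+1}}\Big)
$$

for cost $l$, and (6) follows again.

Finally, $1=108\rho_1\rho_2\rho_3/k^2\le108\varepsilon^2\rho_l$ and $k/\rho_{l+1}=108\rho_l\rho_{l-1}/k\le108\varepsilon\rho_l$. So (6) is at most $(1+216\varepsilon)\rho_l$. □

The constant 108 cannot be increased.

**Theorem 4.2.** *Every attainable triple satisfies*

$$
\rho_1\rho_2\rho_3\ \ge\ \frac{k-1}{108}\,\max\Big\{k-1-6\rho_2,\ \frac{k-1}{2}\Big\}.
$$

*If only two of the three ratios are required to hold, their product is at least $(k-1)/12$. These bounds also hold in the integer version, even with unit demands and with distances induced by a metric space.*

The proof rests on an inequality for a particular norm. Fix an integer $m\ge1$. For $y\in\mathbb R^k$ and $J\subseteq K$, write $y(J)=\sum_{j\in J}y_j$, and define

$$
G(y)=\max_{|J|\le m}y(J),\qquad\|y\|=\max\{G(y),G(-y)\},
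$$

where $J$ may be empty. We write $t^+=\max\{t,0\}$.

**Lemma 4.3.** *Let $y^1,\dots,y^k\in\mathbb R^k$ with $y^h=0$ for some $h$, and let $E$ be the edge set of a tree on $K$. Then*

$$
\sum_{r}y^r_r\ \le\ \sum_{\{r,s\}\in E}\|y^r-y^s\|+\frac1m\sum_r\|y^r\|.
$$

*For $m=1$, the sum over $E$ can be omitted.*

**Proof.** The last assertion holds because $y_r\le\|y\|$. For general $m$, define $\psi_j(y)=(y_j-G(y)/m)^+$. We claim that, for all $y,y'$,

$$
\sum_j\big(\psi_j(y')-\psi_j(y)\big)^+\le\|y'-y\|.\tag{7}
$$

When the segment from $y$ to $y'$ is subdivided, the left side is subadditive and the right side is additive. Since $G$ is a maximum of finitely many linear functions, we may therefore assume that one set $J$ attains the maximum at both $y$ and $y'$.

For $j\notin J$ we have $\psi_j(y')=0$. Indeed, if $|J|<m$ then $y'_j\le0$, and if $|J|=m$ then $y'_j\le\min_{i\in J}y'_i\le G(y')/m$. Hence $I=\{j:\psi_j(y')>\psi_j(y)\}$ is a subset of $J$.

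Put $v=y'-y$ and $\lambda=|I|/m\in[0,1]$. Each $j\in I$ contributes at most $v_j-v(J)/m$ to (7). So the left side of (7) is at most

$$
v(I)-\lambda v(J)=(1-\lambda)\,v(I)-\lambda\,v(J\setminus I)\le(1-\lambda)G(v)+\lambda G(-v)\le\|v\|.
$$

This proves (7).

Direct the edges of the tree away from $h$. Since $\psi_r(0)=0$, following the path from $h$ to $r$ gives

$$
\psi_r(y^r)\le\sum_{(s,t)\in E}\big(\psi_r(y^t)-\psi_r(y^s)\big)^+ .
$$

Sum over $r$, apply (7) to each edge, and use $y_r^r\le\psi_r(y^r)+\|y^r\|/m$. □

**Proof of Theorem 4.2.** We construct instances in which set $r$ is displaced by one unit, on average, along coordinate $r$. Each of the three costs admits a cheap way of producing these displacements, but every solution must pay for them in at least one cost.

*The instances.* Fix $\delta>0$ and integers $m\ge1$, $M\ge2$. Put $L_j=M^j$ for $j\in K$. Let $\tau:\mathbb R^k\to\mathbb R^k$ clip each coordinate $j$ to the interval $[-\delta L_j,\delta L_j]$, and define

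$$
d(X,Y)=\|\tau(X-Y)\|.
$$

We have $G(\tau(y))=G\big((\min\{y_j^+,\delta L_j\})_{j\in K}\big)$. Each entry here is subadditive in $y$, and $G$ is monotone and subadditive. So $G\circ\tau$ is subadditive. Since $\tau$ is odd and vanishes only at 0, $d$ is a metric.

Let $U_j$ be uniform on $\{1,\dots,L_j\}$ and $\xi_j$ uniform on $\{-1,1\}$, all independent, and put $Z=U+\xi$. Then $Z_j$ takes each of the values $0,1,L_j,L_j+1$ with probability $1/(2L_j)$, and each of $2,\dots,L_j-1$ with probability $1/L_j$.

Let $\mu_r$ be the distribution of $Z$ with coordinate $r$ replaced by $U_r+1$, which is uniform on $\{2,\dots,L_r+1\}$. Let $A_r$ be a copy of the support of $\mu_r$, with the probabilities as demands. A feasible solution is then a joint distribution of points $X^1,\dots,X^k$ with $X^r\sim\mu_r$, and costs are expectations.

*Three solutions.* First, obtain $X^r$ from $Z$ by replacing $Z_r$ with $\min\{\max\{Z_r+1,2\},L_r+1\}$. Then $X^r\sim\mu_r$. The difference of two of these points has at most one positive and at most one negative entry. The entries have absolute value at most 2, and at most 1 unless some $Z_j$ is 0. That event has probability at most $\sum_j1/(2M^j)\le1/M$. So the expected diameter is at most $1+1/M$.

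Second, put $X^r=U+\xi_r\xi$. Coordinate $r$ equals $U_r+1$, and the signs $\xi_r\xi_j$, $j\ne r$, are independent and uniform. Again $X^r\sim\mu_r$. The cluster occupies at most the two points $U\pm\xi$, so its path cost is at most $2m$.

Third, obtain $X^r$ from $Z$ by adding $L_r$ to coordinate $r$ if $Z_r\in\{0,1\}$. Once more $X^r\sim\mu_r$. The change has probability $1/L_r$ and length at most $\delta L_r$, so $\mathbb E\,d(X^r,X^s)\le2\delta$.

Together these solutions show that

$$
D^*\le1+1/M,\qquad T^*\le P^*\le2m,\qquad S^*\le2(k-1)\delta.\tag{8}
$$

*An inequality for all solutions.* Consider any cluster $a=(X^1,\dots,X^k)$ and any $h\in K$. Let $J_0=\{j:\delta L_j\le D_a\}$. Coordinate $j$ of every point lies in $[0,L_j+1]$, and the $L_j$ grow geometrically. Hence

$$
\sum_{r\in J_0}(X_r^r-X^h_r)\le\sum_{r\in J_0}(L_r+1)\le\frac{M+1}{M-1}\cdot\frac{D_a}{\delta}.
$$

For $j\notin J_0$, no difference $X^r_j-X^s_j$ is clipped, since that would force $d(X^r,X^s)\ge\delta L_j>D_a$. Let $y^r$ be $X^r-X^h$ with the coordinates in $J_0$ set to zero. Then $\|y^r-y^s\|\le d(X^r,X^s)$. Lemma 4.3, applied with a shortest spanning tree of $a$, now gives

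$$
\sum_{r\in K}(X^r_r-X^h_r)\le\frac{M+1}{M-1}\cdot\frac{D_a}\delta+T_a+\frac{H_a^h}{m}.
$$

In every feasible solution, $\mathbb E(X^r_r-X^h_r)=1$ for $r\ne h$. Taking expectations and averaging over $h$, we find that every feasible $x$ satisfies

$$
k-1\le\frac{M+1}{M-1}\cdot\frac{D(x)}{\delta}+T(x)+\frac{S(x)}m.\tag{9}
$$

The term $T(x)$ can be omitted if $m=1$.

*Two ratios.* Suppose that $\rho_1$ and $\rho_3$ can always be achieved together. Use (8) and (9) with $m=1$ and $\delta=2\rho_1/(k-1)$, and let $M\to\infty$. This gives $(k-1)/2\le4\rho_1\rho_3$, that is,

$$
\rho_1\rho_3\ge(k-1)/8.\tag{10}
$$

Suppose instead that $\rho_2$ and $\rho_l$ can always be achieved together, where $l\in\{1,3\}$. By (4) and (8), the solution satisfies $D(x)\le T(x)\le2m\rho_2$ and $S(x)\le(k-1)\rho_lD^*$. Letting $\delta,M\to\infty$ in (9) yields

$$
k-1\le2m\rho_2+(k-1)\rho_l/m.
$$

The choice $m=\lceil2\rho_l\rceil\le3\rho_l$ gives $\rho_2\rho_l\ge(k-1)/12$.

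*Three ratios.* If $\rho_2>(k-1)/6$, then (10) shows that the product exceeds $(k-1)^2/48$, which suffices. Otherwise, letting $M\to\infty$ in (8) and (9) gives

$$
k-1\le\frac{\rho_1}\delta+2m\rho_2+\frac{2(k-1)\delta\rho_3}{m}.
$$

Take $\delta=3\rho_1/(k-1)$ and $m=\lfloor(k-1)/(6\rho_2)\rfloor\ge1$. Each of the first two terms is at most $(k-1)/3$, so $\rho_1\rho_3\ge m(k-1)/18$. Therefore

$$
\rho_1\rho_2\rho_3\ge\frac{k-1}{108}\cdot6m\rho_2 .
$$

Since $\lfloor t\rfloor\ge\max\{t-1,t/2\}$ for $t\ge1$, the stated bound follows.

*Unit demands.* The pair $(U,\xi)$ has $n=2^k\prod_jL_j$ equally likely values. Multiply all demands by $n$, and split each element into copies of unit demand at the same point. Each of the three solutions uses one cluster for each value of $(U,\xi)$, and so becomes an assignment. After division by $n$, (8) thus holds for the integer optima, and (9) is unchanged. The same bounds follow. □

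By (4) and (8), the proofs of Theorems 4.1 and 4.2 remain valid with path costs in place of tree costs. Taking equal ratios, with $\varepsilon$ of order $k^{-1/3}$, we obtain the following.

**Corollary 4.4.** *For real variables, the best ratio that one solution can guarantee for diameter, tree and sum costs together, over all instances satisfying* (1)*, is $(\frac13+o(1))(k/2)^{2/3}$ as $k\to\infty$. The same holds for diameter, path and sum costs.*

The order of growth is now determined for every choice among the six costs.

**Corollary 4.5.** *Let a nonempty set of the six costs meet exactly $j$ of the three classes. The best ratio that one solution can guarantee for all costs in this set, over all instances satisfying* (1)*, is $\Theta(k^{1-1/j})$, both for real variables and in the integer version. For real variables and $j\ge2$, this order is achieved in polynomial time.*

**Proof.** Up to a factor of 2, each class can be represented by $D$, $T$ or $S$. The lower bound is trivial for $j=1$ and follows from Theorem 4.2 otherwise. For the upper bound, take $\rho_l=(k-1)^{1-1/j}$ for the classes that are met and $\rho_l=k-1$ for the others. The product is $(k-1)^2$, so Theorem 3.2 applies. Theorem 3.3 with $p=3$ gives the last assertion. □

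## References

[1] S. Alamdari and D. Shmoys, A bicriteria approximation algorithm for the $k$-center and $k$-median problems, Proceedings of the 15th Workshop on Approximation and Online Algorithms (2017).

[2] J.M. Altschuler and E. Boix-Adserà, Polynomial-time algorithms for multimarginal optimal transport problems with structure, arXiv:2008.03006 (2020).

[3] O. Angel and Y. Spinka, Pairwise optimal coupling of multiple random variables, arXiv:1903.00632 (2019).

[4] H.-J. Bandelt, Y. Crama and F.C.R. Spieksma, Approximation algorithms for multidimensional assignment problems with decomposable costs, Discrete Appl. Math. 49 (1994) 25–50.

[5] Y. Crama and F.C.R. Spieksma, Approximation algorithms for three-dimensional assignment problems with triangle inequalities, Eur. J. Oper. Res. 60 (1992) 273–279.

[6] N. Garg, G. Konjevod and R. Ravi, A polylogarithmic approximation algorithm for the group Steiner tree problem, J. Algorithms 37 (2000) 66–84.

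[7] A. Goel and I. Post, One tree suffices: a simultaneous $O(1)$-approximation for single-sink buy-at-bulk, arXiv:1004.2291 (2010).

[8] Y. Han, C. Jerrett and E. Anshelevich, Optimizing multiple simultaneous objectives for voting and facility location, Proceedings of the 37th AAAI Conference on Artificial Intelligence (2023).

[9] S. Khuller, B. Raghavachari and N. Young, Balancing minimum spanning trees and shortest-path trees, Algorithmica 14 (1995) 305–321.

[10] J. Kleinberg and É. Tardos, Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields, J. ACM 49 (2002) 616–639.

[11] D. Koller and N. Megiddo, Constructing small sample spaces satisfying given constraints, SIAM J. Discrete Math. 7 (1994) 260–274.

[12] C.T. Li and V. Anantharam, Pairwise multi-marginal optimal transport and embedding for earth mover's distance, arXiv:1908.01388 (2019).

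[13] M. Queyranne and F.C.R. Spieksma, Approximation algorithms for multi-index transportation problems with decomposable costs, Discrete Appl. Math. 76 (1997) 239–253.

[14] T. Rothvoß, Directed Steiner tree and the Lasserre hierarchy, arXiv:1111.5473 (2011).

[15] A. Zelikovsky, A series of approximation algorithms for the acyclic directed Steiner tree problem, Algorithmica 18 (1997) 99–110.
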